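\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\xh}{\widehat x}

\title{Stochastic convex optimization without burn-in:\\ Does the size of multiplicative noise matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the population objective is convex but the sample losses need not be, known instance-optimal guarantees begin only after about $\zeta^2/\mu^2$ samples. Here $\zeta$ is the size of the multiplicative gradient noise and $\mu$ is the strong convexity modulus. This burn-in has been regarded as an information-theoretic barrier. We show that, for excess risk, large multiplicative noise does not by itself create such a barrier. Suppose that the gradient noise is Gaussian and affine in the decision variable, with an arbitrary known covariance. Then one estimator attains, for every convex objective on a compact convex set and at every sample size, a risk governed by the noise at the minimizer alone. Its bound is within a factor of $10$ of a local lower bound for purely additive noise, and requires neither smoothness nor strong convexity. It follows from an oracle inequality, valid also for nonlinear noise, in which the Hessian of the noise cancels exactly. For unknown non-Gaussian distributions, we obtain the same rate after a burn-in that depends only on the kurtosis. For quadratic problems we give a polynomial-time method, whose burn-in is polylogarithmic when the noise is symmetric. Lower bounds mark the limits of the phenomenon. In particular, general nonlinear noise can cost a factor of order $d$, and we show that this is tight up to logarithms.
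\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ samples $z_1,\dots,z_n$ from an unknown distribution $P$ and wish to minimize
\begin{equation}
F(x)=\E_{z\sim P}[f(x,z)]
\end{equation}
over a convex set $\X\subseteq\R^d$. We assume that $F$ is convex, but not that the sample losses $f(\cdot,z)$ are. Let $\xs$ be a minimizer, and let $\Sigma$ be the covariance of the stochastic gradient at $\xs$. For a regular unconstrained problem with $A=\nabla^2F(\xs)$, the asymptotically optimal excess risk is $\tr(A^{-1}\Sigma)/(2n)$, and the optimal squared $\ell_2$ error is $\tr(A^{-1}\Sigma A^{-1})/n$ \cite{PJ,DR}. Both quantities involve the noise only at $\xs$.

Jiang and Pananjady \cite{JP} ask how large $n$ must be before such rates become attainable. They measure the noise away from $\xs$ by a constant $\zeta$ for which
\begin{equation}\label{eq:zeta}
\E\big\|(\nabla f(x,z)-\nabla F(x))-(\nabla f(x',z)-\nabla F(x'))\big\|_2^2\le \zeta^2\|x-x'\|_2^2
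\qquad\text{for all }x,x'.
\end{equation}
They show that sample average approximation (SAA) can have infinite risk at every $n$. Their variance-reduced method VISOR attains the asymptotic rate, up to a constant, on $L$-smooth and $\mu$-strongly convex quadratics once $n\gtrsim_{\log}\sqrt{L/\mu}+\zeta^2/\mu^2$. Non-quadratic objectives require further terms.

The term $\sqrt{L/\mu}$ is a cost of first-order computation. The term $\zeta^2/\mu^2$, which also appears in earlier analyses \cite{ROOT,Kh}, is argued in \cite{JP} to be unavoidable: with fewer Gaussian samples, one cannot distinguish $\mu x^2/2$ from the zero function. This argument concerns testing for curvature, however, and our task is to find a minimizer. Two questions remain.
\begin{enumerate}
\item[Q1.] Does large multiplicative noise make a convex problem harder than the same problem with its noise frozen at $\xs$?
\item[Q2.] If not, which features of the noise determine how large $n$ must be?
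\end{enumerate}

\subsection{An illustrative example: Must we see the curvature?}

Let $d=1$ and $\nabla f(x,z)=(\mu+\zeta g)(x-\xs)+\sigma g'$, where $g$ and $g'$ are independent standard Gaussians. If $n\ll\zeta^2/\mu^2$, the sample average objective is concave with probability close to $1/2$. Yet the gradients of two samples cross at
\[
\xs-\frac{\sigma}{\zeta}\cdot\frac{g_1'-g_2'}{g_1-g_2},
\]
which is within $O(\sigma/\zeta)$ of $\xs$ with probability $0.99$. Moreover, $\sigma/\zeta$ is smaller than the asymptotic error $\sigma/(\mu\sqrt n)$ exactly when $n<\zeta^2/\mu^2$. The noise that hides the curvature also helps to locate the minimizer.

It is not clear that this observation should generalize. In higher dimensions the noise may be large in some directions and absent in others. The sublevel sets of $F$ are unknown and may be far from ellipsoids. The sample average objective may be nonconvex and uniformly close to $F$ on no useful scale.

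\subsection{Contributions and organization}

\begin{enumerate}
\item \textbf{No burn-in for any convex objective.} Our main result is Theorem~\ref{thm:main}, an oracle inequality for Gaussian noise with known covariance. When the gradient noise is affine in $x$, it gives one estimator that satisfies, for every convex $F$ in the model,
\begin{equation}\label{eq:intro}
\E[F(\xh)]-F(\xs)\le \E\sup_{x\in\X}\Big\{\frac{2}{\sqrt n}\ip{\xi,x-\xs}-\big(F(x)-F(\xs)\big)\Big\},\qquad \xi\sim N(0,\Sigma).
\end{equation}
This holds for every $n\ge1$ and every compact convex $\X$, with no remainder term and no dependence on $\zeta$. One tenth of the right side is a local lower bound even without multiplicative noise (Proposition~\ref{prop:local}). If $F$ is strongly convex with respect to a matrix $M$, the same estimator has excess risk at most $\tr(M^{-1}\Sigma)/(2n)$.

\item \textbf{For unknown distributions, the burn-in depends on the shape of the noise.} Theorem~\ref{thm:univ} attains \eqref{eq:intro} in probability, up to constants, without knowledge of $P$. It needs $n$ to exceed the multivariate kurtosis of the data, which is unchanged when the noise is rescaled. Theorem~\ref{thm:general} covers arbitrary differentiable losses with a smooth convex mean and a bounded third-moment ratio. Its burn-in is $\widetilde O(d)$, and its rate loses a factor $\widetilde O(d)$ in the sample size. In well-specified regular models the loss is only logarithmic.

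\item \textbf{A polynomial-time method for quadratics.} Theorem~\ref{thm:quad} attains $\tr(A^{-1}\Sigma)/n$ up to a logarithmic factor. Only the asymmetric part of the noise contributes to its burn-in.

\item \textbf{Limits.} For nonlinear noise, the factor $d$ cannot be removed (Proposition~\ref{prop:nonlinear}). For the $\ell_2$ benchmark $\tr(A^{-1}\Sigma A^{-1})/n$, the threshold $\zeta^2/\mu^2$ is necessary already when $d=2$ (Proposition~\ref{prop:l2}). Thus the conclusion of \cite{JP} is correct for that benchmark, although it does not extend to excess risk under Gaussian affine noise.
\end{enumerate}
The first two items are statistical results. The estimator of Theorem~\ref{thm:main} comes from a minimax argument, and we do not claim that it can be computed efficiently.

Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:quad} treats quadratics. Section~\ref{sec:main} proves the main theorem and can be read independently of Section~\ref{sec:quad}. Section~\ref{sec:unknown} handles unknown distributions, and Section~\ref{sec:lower} contains the lower bounds. The more technical proofs appear in the appendices.

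\subsection{Related work}

\paragraph{Instance-dependent guarantees.}
Local minimax theory for stochastic optimization was developed in \cite{ZCDL,DR}, and finite-sample upper bounds appear in \cite{FGKS,ROOT,JP}. For constrained, smooth and strongly convex problems, Khamaru \cite{Kh} matches a benchmark defined by a random linear tilt once $n\gtrsim_{\log}L^2/\mu^2$. Yang and Yuan \cite{YY} study linear objectives over convex sets, where the noise is purely additive. They express the Bayes risk as a Jensen gap, and Proposition~\ref{prop:local} uses the same device. The right side of \eqref{eq:intro} is an offset complexity in the sense of \cite{LRS}.

When the sample losses are convex, their Bregman divergences are nonnegative. One-sided concentration then reduces the analysis of SAA to the noise at $\xs$ \cite{Men,CLY}. That argument is unavailable here. Work on indefinite quadratic losses, such as \cite{LW}, takes $n$ large enough for a restricted eigenvalue condition to hold.

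\paragraph{Noisy linear systems and proof techniques.}
The regime $n\ll\zeta^2/\mu^2$ resembles weak identification in econometrics. There, the use of the residual variance and the repair of estimators without moments go back to \cite{AR,Ful}. Andrews and Armstrong \cite{AA} exploit a known first-stage sign, a scalar analogue of convexity, to build an unbiased estimator, which has infinite variance. Shrinkage for noisy positive definite systems is studied in \cite{EY}, and variance penalties in \cite{DN}.

Our main proof uses the classical reduction from minimax to Bayes risk, which was applied to bandit convex optimization in \cite{BDKP}. It also uses Stein's lemma and the formula for the derivative of a posterior mean \cite{HN}. The new step is the cancellation in Lemma~\ref{lem:bayes}. Theorem~\ref{thm:general} builds on median-of-means tournaments \cite{LM}.

\subsection{Notation}
We write $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm, and for matrices $\|\cdot\|_2$ is the operator norm. The Jacobian of a map $h$ is $\nabla h$. The excess risk is $\Delta(x)=F(x)-F(\xs)$. The letters $c,C$ denote positive universal constants, while $\gtrsim_{\log}$ and $\widetilde O$ hide logarithmic factors. As in \cite{JP}, an estimator receives the samples and the function $f$. It may be randomized.

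\section{Formal setup and examples}\label{sec:setup}

Our main theorem concerns objectives that are linear in a finite-dimensional data vector.

\begin{assumption}\label{as:lin}
The set $\X$ is compact and convex, and
\[
f(x,z)=f_0(x)+\ip{z,h(x)},\qquad z\in\R^N,
\]
where $f_0$ is continuous on $\X$ and $h=(h_1,\dots,h_N)$ is $C^2$ on a neighborhood of $\X$. The mean $\theta=\E z$ lies in
$\Theta=\{\theta: F_\theta:=f(\cdot,\theta)\text{ is convex on }\X\}$.
The covariance $V$ of $z$ is positive definite.
\end{assumption}

We call the noise \emph{affine} if every $h_k$ is a polynomial of degree at most two. The gradient noise then takes the form
\[
\nabla h(x)^\top(z-\theta)=\xi+W(x-\xs),\qquad \cov(\xi)=\Sigma,
\]
where $W$ is a symmetric random matrix. We place no restriction on the size of $W$ or on its correlation with $\xi$. For real $n>0$, our benchmark is
\begin{equation}\label{eq:bench}
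r_n(F,\Sigma)=\E_{\xi\sim N(0,\Sigma)}\max_{x\in\X}\Big\{\frac2{\sqrt n}\ip{\xi,x-\xs}-\Delta(x)\Big\}.
\end{equation}
It does not involve $W$.

\paragraph{Example 1: Quadratic and strongly convex problems.}
The loss $\frac12x^\top A_ix+b_i^\top x$ has affine noise, with $z$ collecting the coordinates of $(A_i,b_i)$ that fluctuate. The noise remains affine after adding any deterministic function. If $\Delta(x)\ge\frac12\|x-\xs\|_M^2$ on $\X$, then $r_n(F,\Sigma)\le2\tr(M^{-1}\Sigma)/n$. This bound is independent of the size of $\X$, so an unconstrained problem may be placed in any ball containing $\xs$. \hfill$\clubsuit$

\paragraph{Example 2: Constrained and nonsmooth problems.}
Mean--variance portfolio selection with a noisy covariance matrix has affine noise. So does $\ell_1$-constrained or penalized regression from a perturbed Gram matrix. In these problems $\mu$ may be zero. If $\X$ is a polytope with vertices $v_1,\dots,v_J$, then
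$r_n(F,\Sigma)\le2\max_j\|v_j-\xs\|_\Sigma\sqrt{2\log J/n}$,
and any growth of $F$ makes the benchmark smaller. \hfill$\clubsuit$

\paragraph{Example 3: Finitely many losses.}
Suppose that smooth, possibly nonconvex losses $\ell_0,\dots,\ell_N$ are drawn with unknown positive probabilities, and that their mean is convex. Assumption~\ref{as:lin} holds with $f_0=\ell_0$, $h_k=\ell_k-\ell_0$, and $z$ a vector of indicators. The noise is in general nonlinear. \hfill$\clubsuit$

\section{Warmup: Quadratic optimization}\label{sec:quad}

We first turn the introductory example into an algorithm. In this section $\X=\R^d$ and $F(x)=\frac12x^\top Ax+b^\top x$, with $0\prec A\preceq LI$. We observe i.i.d.\ unbiased samples $(A_i,b_i)$ with $A_i$ symmetric, and $\Sigma=\cov(A_i\xs+b_i)$ is finite.

\begin{assumption}\label{as:sym}
The matrix $A_i-A$ has the law of $S+R$, where $S$ and $R$ are independent symmetric matrices, $S$ has the same law as $-S$, $\E R=0$, and $\E[RA^{-1}R]\preceq\rho A$.
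\end{assumption}

Taking $S=0$ shows that \eqref{eq:zeta} implies this assumption with $\rho=\zeta^2/\mu^2$. If the noise is symmetrically distributed, then $\rho=0$ however large the noise is. This is the case in both examples that \cite{JP} uses to exhibit the failure of SAA and of averaged stochastic approximation.

\paragraph{Algorithm 1.} Start from any $x_0$ and from $H_0=LI$. For $t=1,\dots,K$, draw $k$ fresh batches of size $m_t$, let $(\bar A_j,\bar b_j)$ be the batch means, and set
\begin{align}
x_t&=\operatorname*{argmin}_x\Big\{\|x-x_{t-1}\|_{H_{t-1}}^2+\frac1k\sum_{j=1}^k\|\bar A_jx+\bar b_j\|_{H_{t-1}^{-1}}^2\Big\},\label{eq:alg}\\
H_t&=\frac12\Big(H_{t-1}+\frac1k\sum_{j=1}^k\bar A_jH_{t-1}^{-1}\bar A_j\Big).\notag
\end{align}
The first step looks for a point where all batch gradients are small. The second is a matrix version of Heron's square-root iteration, and it learns a metric that accounts for both curvature and noise.

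\begin{theorem}\label{thm:quad}
Suppose that Assumption~\ref{as:sym} holds. Let $m\ge1$, $\delta\in(0,1)$, $k\ge2056\log(dK/\delta)$, and $m_t=\lceil\max\{256\rho,(3/4)^{K-t}m\}\rceil$. Algorithm~1 uses at most $k(4m+K(256\rho+1))$ samples, and there is an event $\mathcal E$ of probability at least $1-\delta$ such that
\[
\E[\Delta(x_K)1_{\mathcal E}]\le2^{2-K}L\|x_0-\xs\|_2^2+\frac{48\tr(A^{-1}\Sigma)}{m}.
\]
\end{theorem}

Logarithmically many epochs make the first term negligible. The rate is then $\widetilde O(\tr(A^{-1}\Sigma)/n)$ as soon as $n\gtrsim_{\log}1+\rho$. The proof rests on the following lemma, proved in Appendix~\ref{app:quad}.

\begin{lemma}\label{lem:metric}
Condition on the first $t-1$ epochs. If $H_{t-1}\succeq A/8$ and $m_t\ge256\rho$, then $H_t\succeq A/8$ with probability at least $1-de^{-k/2056}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Let $\mathcal E$ be the event that $H_t\succeq A/8$ for all $t\le K$. By Lemma~\ref{lem:metric}, $\PP(\mathcal E)\ge1-\delta$. Write $D_t=\|x_t-\xs\|_{H_t}^2$. The objective in \eqref{eq:alg} equals its minimum, which is nonnegative, plus $2\|x-x_t\|_{H_t}^2$. Evaluating it at $\xs$ gives, on $\mathcal E$,
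\[
D_t\le\frac12D_{t-1}+\frac4k\sum_{j=1}^k\|\bar A_j\xs+\bar b_j\|_{A^{-1}}^2.
\]
Each squared norm has mean $\tr(A^{-1}\Sigma)/m_t$. Unroll the recursion, and use $\sum_t2^{t-K}/m_t\le3/m$ and $\Delta(x_K)\le4D_K$ on $\mathcal E$. The sample count follows by summing the $m_t$.
\end{proof}

This argument relies on a matrix that describes the geometry of $F$. A general convex objective has no such matrix, and we need a different idea.

\section{General convex objectives at every sample size}\label{sec:main}

Let $\bar z$ be the sample mean. SAA satisfies the basic inequality
\[
F_\theta(\xh)-F_\theta(a)\le-\ip{\bar z-\theta,h(\xh)-h(a)}\qquad\text{for all }a\in\X.
\]
Multiplicative noise enters through the second-order term of $h(\xh)-h(a)$. We show that another estimator satisfies this inequality in expectation, with the increment of $h$ replaced by
\begin{equation}\label{eq:psi}
\psi(a,x)=2\big(h(x)-h(a)\big)-\nabla h(x)(x-a).
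\end{equation}
This expression has no second-order term. Indeed, if $h$ is $C^3$ and $v=x-a$, the error formula for the trapezoidal rule gives
\begin{equation}\label{eq:trap}
\psi(a,x)=\nabla h(a)v-\int_0^1t(1-t)\,\nabla^3h(a+tv)[v,v,v]\,dt.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lin} holds and $z\sim N(\theta,V)$ with $V$ known. For every $n\ge1$, there is an $\X$-valued estimator $\xh$, depending on the data only through $\bar z$, with the following property. For all $\theta\in\Theta$, all $a\in\X$, and all $M\succeq0$ such that $F_\theta-\frac12\|\cdot\|_M^2$ is convex on $\X$,
\begin{equation}\label{eq:oracle}
\E_\theta\Big[F_\theta(\xh)-F_\theta(a)+\frac12\|\xh-a\|_M^2\Big]\le-\E_\theta\ip{\bar z-\theta,\psi(a,\xh)}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Rn}
\E_\theta\Delta(\xh)\le\mathcal R_n:=\E_{w\sim N(0,V)}\max_{x\in\X}\Big\{\frac2{\sqrt n}\ip{w,\psi(\xs,x)}-\Delta(x)\Big\}.
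\end{equation}
\end{theorem}

By \eqref{eq:trap}, $\mathcal R_n$ depends on the noise only through its gradient at $\xs$ and its third derivative. For affine noise, we obtain the answer to Q1.

\begin{corollary}\label{cor:affine}
If the noise is affine, then $\mathcal R_n=r_n(F,\Sigma)$, and so $\E\Delta(\xh)\le r_n(F,\Sigma)$ for every $n\ge1$. Moreover, for every $M\succ0$ such that $F-\frac12\|\cdot\|_M^2$ is convex on $\X$,
\[
\E\Delta(\xh)\le\frac{\tr(M^{-1}\Sigma)}{2n}\qquad\text{and}\qquad\E\|\xh-\xs\|_M^2\le\frac{\tr(M^{-1}\Sigma)}{n}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:trap}, $\ip{\bar z-\theta,\psi(\xs,x)}=\ip{\bar\xi,x-\xs}$, where $\bar\xi=\nabla h(\xs)^\top(\bar z-\theta)\sim N(0,\Sigma/n)$. This proves the first claim. Taking $a=\xs$ in \eqref{eq:oracle} gives
\[
\E\Delta(\xh)\le\E\big[-\ip{\bar\xi,\xh-\xs}-\tfrac12\|\xh-\xs\|_M^2\big]\le\tfrac12\E\|\bar\xi\|_{M^{-1}}^2.
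\]
Finally, $\Delta(x)\ge\frac12\|x-\xs\|_M^2$ by strong convexity and the optimality of $\xs$.
\end{proof}

The estimator is not told $M$. In particular, its squared $\ell_2$ error on every $\mu$-strongly convex instance is at most $\tr(\Sigma)/(\mu^2n)$, starting from the first sample.

\subsection{Analysis of the posterior mean}

Replace $\bar z$, $\theta$ and $h$ by $\sqrt nV^{-1/2}\bar z$, $\sqrt nV^{-1/2}\theta$ and $V^{1/2}h/\sqrt n$. This leaves \eqref{eq:oracle} unchanged, so we may assume that we observe $Y=\theta+g$ with $g\sim N(0,I_N)$. Call $(\theta,a,M)$ \emph{admissible} if it satisfies the conditions of Theorem~\ref{thm:main}. We first prove \eqref{eq:oracle} on average over an arbitrary finitely supported prior.

\begin{lemma}\label{lem:bayes}
Let $(\theta,a,M)$ be a random admissible triple that takes finitely many values and is independent of $g$. Let $m(y)=\E[a\mid Y=y]$. Then
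\[
\E\Big[F_\theta(m(Y))-F_\theta(a)+\frac12\|m(Y)-a\|_M^2\Big]\le-\E\ip{g,\psi(a,m(Y))}.
\]
\end{lemma}

\begin{proof}
Write $\E_y$ for the expectation given $Y=y$, and let $\bar\theta=\E_y\theta$. The posterior is the prior reweighted by $\exp(\ip{\theta,y}-\|\theta\|_2^2/2)$. Hence $m$ is smooth, takes values in $\X$, and has the bounded derivatives
\begin{equation}\label{eq:HN}
\partial_km(y)=\E_y\big[(\theta_k-\bar\theta_k)(a-m(y))\big].
\end{equation}
We compare both sides of the claim with $T(y)=\sum_k\ip{\nabla h_k(m(y)),\partial_km(y)}$.

\emph{Step 1: Convexity.} Fix $y$, write $m=m(y)$, and let $a_t=m+t(a-m)$ for $t\in(0,1)$. Admissibility gives
\[
F_\theta(m)-F_\theta(a)+\frac{1-t}2\|m-a\|_M^2\le\frac{F_\theta(m)-F_\theta(a_t)}t.
\]
Decompose $F_\theta=F_{\bar\theta}+\ip{\theta-\bar\theta,h}$. The function $F_{\bar\theta}=\E_yF_\theta$ is convex and $\E_ya_t=m$, so Jensen's inequality gives $\E_yF_{\bar\theta}(a_t)\ge F_{\bar\theta}(m)$. The posterior mean of the right side is therefore at most $-\E_y\ip{\theta-\bar\theta,h(a_t)-h(m)}/t$. Letting $t\to0$ and using \eqref{eq:HN}, we obtain
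\begin{equation}\label{eq:step1}
\E_y\Big[F_\theta(m)-F_\theta(a)+\frac12\|m-a\|_M^2\Big]\le-\E_y\ip{\theta-\bar\theta,\nabla h(m)(a-m)}=-T(y).
\end{equation}

\emph{Step 2: Cancellation.} From \eqref{eq:psi}, $\nabla_x\psi_k(a,x)=\nabla h_k(x)-\nabla^2h_k(x)(x-a)$. For fixed $a$, the map $y\mapsto\psi(a,m(y))$ is bounded and $C^1$ with bounded derivative. Stein's lemma, applied conditionally on the triple, gives
\begin{align*}
\E\ip{g,\psi(a,m(Y))}&=\sum_k\E\ip{\nabla_x\psi_k(a,m(Y)),\partial_km(Y)}\\
&=\E T(Y)-\E\Big\langle\sum_k\nabla^2h_k(m(Y))\,\partial_km(Y),\ m(Y)-a\Big\rangle.
\end{align*}
The last term vanishes, because its first argument is a function of $Y$ and $\E[m(Y)-a\mid Y]=0$. Combining this with \eqref{eq:step1} proves the lemma.
\end{proof}

The Hessians of the noise appear only in the term that vanishes. This is why their size never has to be bounded.

\subsection{From priors to a single estimator}

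\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal K$ be the convex set of Markov kernels $\kappa(dx\mid y)$ from $\R^N$ to $\X$, identified up to Lebesgue null sets of $y$. We use the standard compactness theorem for such kernels \cite[Chapter IV]{War}: since $\X$ is a compact metric space, $\mathcal K$ is compact in the weakest topology that makes
\[
\kappa\mapsto\iint u(y,x)\,\kappa(dx\mid y)\,dy
\]
continuous for every $u\in L^1(\R^N;C(\X))$.

For an admissible triple $s$, let $\Gamma_s(\kappa)$ be the left side of \eqref{eq:oracle} minus its right side, when $\xh\sim\kappa(\cdot\mid Y)$. The corresponding integrand is continuous in $x$ and is bounded by a multiple of $(1+\|y\|_2)$ times a Gaussian density. Thus $\Gamma_s$ is affine and continuous on $\mathcal K$.

We need a kernel with $\Gamma_s(\kappa)\le0$ for all $s$. By compactness, it suffices to find one for each finite family $s_1,\dots,s_J$. If there were none, the compact convex set $\{(\Gamma_{s_j}(\kappa))_{j\le J}:\kappa\in\mathcal K\}$ would be disjoint from $(-\infty,0]^J$. Strict separation would give a probability vector $\pi$ with $\sum_j\pi_j\Gamma_{s_j}(\kappa)>0$ for every $\kappa$. This contradicts Lemma~\ref{lem:bayes} for the prior $\pi$, and proves \eqref{eq:oracle}.

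For \eqref{eq:Rn}, return to the original coordinates and take $a=\xs$ and $M=0$. Then
\[
\E\Delta(\xh)=2\E\Delta(\xh)-\E\Delta(\xh)\le\E\big[-2\ip{\bar z-\theta,\psi(\xs,\xh)}-\Delta(\xh)\big]\le\mathcal R_n,
\]
because $-\sqrt n(\bar z-\theta)\sim N(0,V)$.
\end{proof}

\section{Instance-dependent guarantees for unknown distributions}\label{sec:unknown}

We now turn to Q2. The estimators in this section know neither the covariance nor the form of the distribution. Both proofs are in Appendix~\ref{app:unknown}.

\subsection{A burn-in given by the kurtosis}

Under Assumption~\ref{as:lin}, define the multivariate kurtosis $\beta=\E\|V^{-1/2}(z-\theta)\|_2^4$.

\begin{theorem}\label{thm:univ}
For every $n\ge1$, there is an estimator such that, for every $P$ satisfying Assumption~\ref{as:lin} and every $t>0$,
\[
\PP\big(\Delta(\xh)>t\,\mathcal R_{n/15}\big)\le\frac1t+C\sqrt{\frac\beta n}.
\]
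For affine noise, $\mathcal R_{n/15}=r_{n/15}(F,\Sigma)$.
\end{theorem}

At any fixed confidence level, the burn-in is therefore $O(\beta)$. This quantity is invariant under invertible affine maps of $z$, and is $O(N^2)$ when one-dimensional marginals have bounded kurtosis. It does not involve $\zeta$, $\mu$, $L$, the diameter of $\X$, or an initial point. For the two-dimensional family in \cite[Section 1.1]{JP}, $\beta=13$ for every $\zeta$.

\subsection{Arbitrary differentiable losses}

The next result drops Assumption~\ref{as:lin} and allows any nonlinear noise.

\begin{assumption}\label{as:gen}
The objective $F$ is convex and $L$-smooth on $\R^d$, with a minimizer in the ball $\X=\{x:\|x\|_2\le R\}$. The stochastic gradients are unbiased, have finite second moments, and satisfy \eqref{eq:zeta}. For some $\gamma\ge1$ and all $x,v$, the variable $X=\ip{\nabla f(x,z)-\nabla F(x),v}$ satisfies $\E|X|^3\le\gamma(\E X^2)^{3/2}$.
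\end{assumption}

\begin{theorem}\label{thm:general}
Let $\eta\in(0,R]$, $\delta\in(0,1)$, and $k=\lceil64d\log(3R/\eta)+32\log(2/\delta)\rceil$. There is an estimator with the following property. If Assumption~\ref{as:gen} holds and $n\ge128\gamma^2k$, then with probability at least $1-\delta$,
\[
\Delta(\xh)\le\max_{x\in\X}\Big\{9\sqrt{\frac kn}\,\|x-\xs\|_\Sigma-\Delta(x)\Big\}+6\eta\big(LR+\zeta R+\|\Sigma\|_2^{1/2}\big).
\]
\end{theorem}

Since $\eta$ enters $k$ logarithmically, the last term can be made negligible at a logarithmic cost in $L$ and $\zeta$. If $\Delta(x)\ge\frac12\|x-\xs\|_M^2$ on $\X$, the first term is at most
\begin{equation}\label{eq:dlam}
\frac{41\,k\,\lambda_{\max}(M^{-1}\Sigma)}{n}=\widetilde O\Big(\frac{d\,\lambda_{\max}(M^{-1}\Sigma)}{n}\Big).
\end{equation}
This matches $\tr(M^{-1}\Sigma)/n$ up to logarithms when $\Sigma$ is comparable to a multiple of $M$, as in well-specified regular models. In general it is larger by a factor of at most $\widetilde O(d)$.

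\section{Local lower bounds}\label{sec:lower}

We first show that the benchmark \eqref{eq:bench} cannot be improved by more than a constant factor.

\begin{proposition}\label{prop:local}
In the setting of Theorem~\ref{thm:main} with affine noise, fix $\theta\in\Theta$, and let $F=F_\theta$ and $\Sigma_0=\cov(\xi\mid W)$. There is a prior on $\Theta$ under which the objective is $F-\ip{u,\cdot}$ up to an additive constant, with $u\sim N(0,4\Sigma_0/n)$. Under this prior, every estimator has average excess risk at least $r_n(F,\Sigma_0)/10$.
\end{proposition}

\begin{proof}
Assume without loss of generality that $V=I$. Let $\Pi$ be the orthogonal projection onto $\{w:\sum_kw_k\nabla^2h_k=0\}$. Observing $W$ is equivalent to observing $(I-\Pi)(z-\theta)$, so $\Sigma_0=\nabla h(\xs)^\top\Pi\,\nabla h(\xs)$. Take the mean to be $\theta+\tau$ with $\tau\sim N(0,4\Pi/n)$. The function $\ip{\tau,h}$ is affine, so the objective has the stated form with $u=-\nabla h(\xs)^\top\tau$.

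Let $\varphi(u)=\max_{x\in\X}\{\ip{u,x-\xs}-\Delta(x)\}$. The excess risk in the tilted problem is
\[
\varphi(u)-\big[\ip{u,\xh-\xs}-\Delta(\xh)\big].
\]
Given the data, the bracket has mean at most $\varphi(\widehat u)$, where $\widehat u$ is the posterior mean of $u$. The posterior mean of $\tau$ is $\frac45\Pi(\bar z-\theta)$, so $\widehat u$ has the law of $2u/\sqrt5$. Since $\varphi$ is convex and $\varphi(0)=0$, the average risk is at least $(1-2/\sqrt5)\E\varphi(u)\ge r_n(F,\Sigma_0)/10$.
\end{proof}

When $\xi$ and $W$ are uncorrelated, $\Sigma_0=\Sigma$, and the bounds match within the given noise model. In general, taking $W=0$ gives the lower bound $r_n(F,\Sigma)/10$ over instances that share $F$ up to a small tilt and share $\Sigma$. Local classes of this kind are also the benchmark in \cite{JP}.

The next two propositions, proved in Appendix~\ref{app:lower}, explain the form of our upper bounds. The first shows that nonlinear noise has a real cost, and that \eqref{eq:dlam} is tight up to logarithms.

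\begin{proposition}\label{prop:nonlinear}
For all $d\ge400$ and $n\ge1$, there is a finite family of instances with Gaussian noise of a common known covariance, such that the following holds. The objectives are smooth and strongly convex with Lipschitz Hessians, all with universal constants, and \eqref{eq:zeta} holds with a finite $\zeta$. For every estimator, on at least one instance,
\[
\PP\Big(\Delta(\xh)\ge c\,d\,\frac{\tr(A^{-1}\Sigma)}n\Big)\ge\frac12,\qquad\text{where }A=\nabla^2F(\xs)\text{ and }\Sigma\ne0.
\]
\end{proposition}

The second shows that the choice of loss matters.

\begin{proposition}\label{prop:l2}
For every $B>0$ there is $c_B>0$ with the following property. For each $n\ge1$, there are two quadratic instances on $\R^2$, with Gaussian affine noise of a common known covariance and $n=c_B\zeta^2/\mu^2$, such that every estimator satisfies
$\E\|\xh-\xs\|_2^2>B\tr(A^{-1}\Sigma A^{-1})/n$
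on one of them.
\end{proposition}

Finally, some dependence on the shape of the distribution is necessary. Let $\xs\in\{-1,1\}$ and $\nabla f(x,z)=\alpha(x-\xs)$, where $\alpha=1/p$ with probability $p$ and $\alpha=0$ otherwise. Then $\Sigma=0$. If $n\le1/(2p)$, all samples vanish with probability at least $1/2$. Hence, for one of the two signs, $\Delta(\xh)\ge1/2$ with probability at least $1/4$. Here $\rho$, $\gamma^2$ and $\zeta^2/\mu^2$ are all of order $1/p$. Thus $\zeta^2/\mu^2$ remains the worst-case burn-in when only second moments are constrained, because rare events can carry all of the curvature.

\section{Discussion}

For Gaussian affine noise, the excess risk of any convex problem is controlled at every sample size by the noise at its minimizer. For other distributions, a burn-in arises from rare events, and it can be bounded by standardized moments alone. The size of the multiplicative noise does matter for nonlinear noise and for the sharp $\ell_2$ benchmark.

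Several questions remain open. We do not know whether Corollary~\ref{cor:affine} can be matched in polynomial time beyond quadratics. The burn-in of Theorem~\ref{thm:univ} is of order $d^4$ when every entry of the Hessian is noisy, and Theorems~\ref{thm:quad} and~\ref{thm:general} suggest that it can be reduced. It would also be useful to identify the classes of nonlinear noise for which the factor $d$ in Proposition~\ref{prop:nonlinear} can be avoided.

\appendix

\section{Proof deferred from Section~\ref{sec:quad}}\label{app:quad}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Conjugate all matrices by $H_{t-1}^{-1/2}$. A batch mean becomes $G=\bar G+\bar S+\bar R$. Here $\bar G=H_{t-1}^{-1/2}AH_{t-1}^{-1/2}\preceq8I$, the matrix $\bar S$ is symmetrically distributed, and $\bar R$ is independent of $\bar S$. Since $H_{t-1}^{-1}\preceq8A^{-1}$,
\[
\E\bar R^2\preceq\frac{8\rho}{m_t}\bar G\preceq\frac14I.
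\]

Fix a real unit vector $e$. For a real symmetric matrix $X$, define
\[
q(X)=256X^2(256I+X^2)^{-1},\qquad u(X)=16(16I+iX)^{-1}e,\qquad\nu(X)=\sqrt{e^\top q(X)e}.
\]
The spectral theorem gives $0\preceq q(X)\preceq X^2$ and $q(X)\preceq256I$, as well as
\[
\|u(X)\|_2\le1,\qquad\|Xu(X)\|_2=16\|e-u(X)\|_2=\nu(X).
\]
Let $G_\pm=\bar G\pm\bar S$, $u_\pm=u(G_\pm)$ and $\nu_\pm=\nu(G_\pm)$. From $2\bar G=G_++G_-$ we obtain $|u_-^\top\bar Gu_+|\le(\nu_++\nu_-)/2$. Also,
\[
|e^\top\bar Ge-u_-^\top\bar Gu_+|\le8\big(\|e-u_-\|_2+\|e-u_+\|_2\big)=(\nu_++\nu_-)/2.
\]
Thus $e^\top\bar Ge\le\nu_++\nu_-$, and by symmetry $e^\top\bar Ge\le2\E\nu_+$.

The resolvent identity gives $|\nu(G)-\nu_+|\le16\|u(G)-u_+\|_2\le\|\bar Ru_+\|_2$. The last quantity has mean at most $1/2$, by independence. Hence
\[
e^\top\bar Ge\le2\E\nu(G)+1\le2+\E\nu(G)^2.
\]
Since $e$ was arbitrary, $\Xi:=I+\E q(G)\succeq\bar G/2$.

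Let $G_1,\dots,G_k$ be the conjugated batch means. The matrices $\Xi^{-1/2}(I+q(G_j))\Xi^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most $257$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tro}, their average is at least $I/2$ with probability at least $1-de^{-k/(8\cdot257)}$. On this event,
\[
\frac12\Big(I+\frac1k\sum_jG_j^2\Big)\succeq\frac14\Xi\succeq\frac18\bar G.
\]
Undoing the conjugation gives $H_t\succeq A/8$.
\end{proof}

\section{Proofs deferred from Section~\ref{sec:unknown}}\label{app:unknown}

\subsection{Proof of Theorem~\ref{thm:univ}}

Since $\beta\ge1$, the claim is trivial for a large enough $C$ unless $n\ge\max\{5,\beta\}$, which we now assume. Let $m=\lfloor n/3\rfloor\ge n/5$.

\emph{The estimator.} Form $\widehat V=\frac1{2m}\sum_{i\le m}(z_{2i}-z_{2i-1})(z_{2i}-z_{2i-1})^\top$. If $\widehat V$ is singular, return a fixed point of $\X$. Otherwise, let $\widetilde V$ be the first matrix in a fixed enumeration of the rational positive definite matrices such that $\|\widehat V^{-1/2}\widetilde V\widehat V^{-1/2}-I\|_F\le1/n$. This rounding only ensures measurability. Let $\bar z$ be the mean of the next $m$ samples, draw $g\sim N(0,I)$, and set
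\[
Y=\bar z+\widetilde V^{1/2}g/\sqrt m.
\]
Apply to $Y$ the estimator of Theorem~\ref{thm:main} for one observation with covariance $2\widetilde V/m$.

\emph{The covariance.} For the analysis, use coordinates in which $V=I$. Then $\E\|\widehat V-I\|_F^2\le4\beta/m$. Outside an event of probability $C\sqrt{\beta/n}$, we have $\|\widehat V-I\|_F\le1/4$, and hence
\[
\varepsilon:=\|\widetilde V-I\|_F\le\|\widehat V-I\|_F+\frac{5}{4n}\le\frac12.
\]
Condition on any such value of $\widehat V$.

\emph{Gaussian approximation.} For a Borel set $E$, let $p(y)=\PP(y+\widetilde V^{1/2}g\in E)$. Since $\widetilde V\succeq I/2$, we can write $p(y)=\E p_0(y+g/\sqrt2)$ with $0\le p_0\le1$. Bessel's inequality for the Hermite expansion of $g\mapsto p_0(y+g/\sqrt2)$ gives $\|\nabla^jp(y)\|_F^2\le2^jj!$ for all $y$ and $j$.

The coordinates of $X=z-\theta$ are orthonormal in $L^2$, so a second use of Bessel's inequality gives
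\[
\|\E X^{\otimes3}\|_F^2=\sum_{i,j}\sum_l(\E X_iX_jX_l)^2\le\sum_{i,j}\E X_i^2X_j^2=\beta.
\]
Also, $\E\|g\|_2^4=N^2+2N\le3\beta$. In $\E p(m^{-1/2}\sum_iX_i)$, replace the summands one at a time by standard Gaussian vectors. The first two moments agree, so by Taylor's theorem each replacement changes the expectation by at most $C(\sqrt\beta\,m^{-3/2}+\beta m^{-2})$. Therefore the law of $\sqrt m(Y-\theta)$ is within $C\sqrt{\beta/n}$ of $N(0,I+\widetilde V)$ in total variation. By Pinsker's inequality, the latter is within $C\varepsilon$ of $N(0,2\widetilde V)$.

\emph{Conclusion.} The maximum in \eqref{eq:Rn} is convex in $w$, so its expectation is monotone in the covariance of $w$. We have $2\widetilde V/m\preceq15I/n$. If $Y$ had exactly the law $N(\theta,2\widetilde V/m)$, Theorem~\ref{thm:main} and Markov's inequality would thus give $\PP(\Delta(\xh)>t\mathcal R_{n/15})\le1/t$. Add the total variation errors and average over $\widehat V$. \qed

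\subsection{Proof of Theorem~\ref{thm:general}}

\emph{The estimator.} Let $\mathcal A\subset\X$ be an $\eta$-net with $|\mathcal A|\le(3R/\eta)^d$. Split the data into $k$ blocks of size $m=\lfloor n/k\rfloor\ge n/(2k)\ge64\gamma^2$. For $x,y\in\mathcal A$, let $U(x,y)$ be the $\lceil3k/4\rceil$-th smallest block mean of $\ip{\nabla f(x,z),x-y}$. The matrix $U(x,y)-U(y,x)$ is antisymmetric, so the associated zero-sum game has value zero. Hence there is a distribution $p$ on $\mathcal A$ with
\begin{equation}\label{eq:game}
\E_{x\sim p}U(x,y)\le\E_{x\sim p}U(y,x)\qquad\text{for all }y\in\mathcal A.
\end{equation}
Return $\xh=\E_{x\sim p}x$.

\emph{Confidence bounds.} Let $\Sigma(x)=\cov(\nabla f(x,z))$ and $\varepsilon=3/\sqrt m\le1$. By the Berry--Esseen theorem, a block mean is at least its expectation with probability at least $1/2-\gamma/\sqrt m\ge3/8$. By Chebyshev's inequality, it exceeds its expectation by more than $\varepsilon\|x-y\|_{\Sigma(x)}$ with probability at most $1/9$. Both statements are trivial if the variance is zero. Hoeffding's inequality and a union bound show that, with probability at least $1-2|\mathcal A|^2e^{-k/32}\ge1-\delta$,
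\begin{equation}\label{eq:ucb}
0\le U(x,y)-\ip{\nabla F(x),x-y}\le\varepsilon\|x-y\|_{\Sigma(x)}\qquad\text{for all }x,y\in\mathcal A.
\end{equation}

\emph{Conclusion.} Choose $a\in\mathcal A$ within $\eta$ of $\xs$. Convexity, \eqref{eq:ucb} and \eqref{eq:game} give
\[
\E_p[F(x)-F(a)]\le\E_pU(x,a)\le\E_pU(a,x)\le\E_p\big[\ip{\nabla F(a),a-x}+\varepsilon\|x-a\|_{\Sigma(a)}\big].
\]
Only the noise at $a$ remains. Smoothness gives $\Delta(a)\le LR\eta$ and $\ip{\nabla F(a),a-x}\le2LR\eta$. By \eqref{eq:zeta} and the triangle inequality in $L^2$,
\[
\|x-a\|_{\Sigma(a)}\le\|x-\xs\|_\Sigma+\eta\|\Sigma\|_2^{1/2}+2\zeta R\eta.
\]
Thus $\E_p\Delta(x)\le\varepsilon\E_p\|x-\xs\|_\Sigma+3\eta(LR+\zeta R+\|\Sigma\|_2^{1/2})$. Double this inequality and subtract $\E_p\Delta(x)$ from both sides. The result follows from $2\varepsilon\le9\sqrt{k/n}$ and $\Delta(\xh)\le\E_p\Delta(x)$. \qed

\section{Proofs deferred from Section~\ref{sec:lower}}\label{app:lower}

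\subsection{Proof of Proposition~\ref{prop:nonlinear}}

Take a maximal set of unit vectors $u_1,\dots,u_J$ with pairwise inner products at most $1/8$. The caps $\{u:\ip{u,u_j}>1/8\}$ cover the sphere, and each has normalized measure at most $e^{-d/128}$. Hence $J\ge e^{d/128}\ge16$.

Fix a smooth convex function $\chi$ with $\chi'=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1/4,\infty)$. Define
\[
s_j(y)=2\ip{y,u_j}+\tfrac14-\tfrac12\|y\|_2^2,\qquad\varphi_j(y)=\tfrac12\|y\|_2^2+\tfrac12\chi(s_j(y)).
\]
Then
\[
\nabla^2\varphi_j=\big(1-\tfrac12\chi'(s_j)\big)I+\tfrac12\chi''(s_j)\nabla s_j\nabla s_j^\top,\qquad\|\nabla s_j\|_2^2=\tfrac92-2s_j.
\]
So $I/2\preceq\nabla^2\varphi_j\preceq CI$, and $\nabla^2\varphi_j$ is $C$-Lipschitz. The convex conjugate $F_j$ of $\varphi_j$ therefore has the required regularity.

We have $\nabla\varphi_j(0)=u_j$ and $\nabla^2\varphi_j(0)=I/2$. Thus $F_j$ is minimized at $u_j$, with Hessian $A=2I$. For $l\ne j$, we have $s_l(u_j)\le0$. Hence $\nabla\varphi_l(u_j)=u_j$, and so $\nabla F_l(u_j)=u_j$.

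Let $f_0=\frac12\|\cdot\|_2^2$ and $h_l=F_l-f_0$. In instance $j$, take $z\sim N(e_j,\sigma^2I_J)$ with $\sigma^2=4n/\log J$. The objective is $F_j$, and \eqref{eq:zeta} holds with a finite $\zeta$ because each $\nabla h_l$ is Lipschitz. At the minimizer, $\nabla h_l(u_j)=0$ for $l\ne j$ and $\nabla h_j(u_j)=-u_j$. Therefore
\[
\Sigma=\sigma^2u_ju_j^\top,\qquad\frac{\tr(A^{-1}\Sigma)}n=\frac2{\log J}\le\frac{256}d.
\]
The Kullback--Leibler divergence between any two $n$-sample laws is $n/\sigma^2=(\log J)/4$. By Fano's inequality, any rule for identifying $j$ errs with probability at least $1/2$ on some instance. The points $u_j$ are more than distance $1$ apart. So, on some instance, $\|\xh-u_j\|_2\ge1/2$ with probability at least $1/2$, and strong convexity then gives $\Delta(\xh)\ge c$. \qed

\subsection{Proof of Proposition~\ref{prop:l2}}

For $\lambda\in(0,1]$, let
\[
G=\begin{pmatrix}\lambda&1/\lambda\\0&2\lambda\end{pmatrix},\qquad v=\begin{pmatrix}1\\2\lambda^2\end{pmatrix},\qquad\text{so that}\qquad Gv=\begin{pmatrix}3\lambda\\4\lambda^3\end{pmatrix},\quad G^{-1}v=\begin{pmatrix}0\\\lambda\end{pmatrix}.
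\]
The eigenvalues of $G$ are distinct and positive, so $G=QDQ^{-1}$ with $D$ positive diagonal. The matrices $A_0=Q^{-\top}Q^{-1}$ and $A_1=Q^{-\top}DQ^{-1}$ are positive definite, and $A_0^{-1}A_1=G$.

Let $F_0(x)=\frac12\|x\|_{A_0}^2$ and $F_1(x)=\frac12\|x-v\|_{A_1}^2$. Set $f(x,z)=(1-z)F_0(x)+zF_1(x)$, with $z\sim N(\theta,n)$ and $\theta\in\{0,1\}$. Then $\zeta^2=n\|A_1-A_0\|_2^2$, and we take $\mu=\min_j\lambda_{\min}(A_j)$. The ratio $n\mu^2/\zeta^2$ therefore depends only on $\lambda$.

The gradient noise at the minimizer is $-zA_1v$ when $\theta=0$, and $-(z-1)A_0v$ when $\theta=1$. So $\tr(A^{-1}\Sigma A^{-1})/n$ equals $\|Gv\|_2^2$ or $\|G^{-1}v\|_2^2$, and both are at most $25\lambda^2$.

The sufficient statistic has law $N(\theta,1)$, so the two experiments are within $1/2$ in total variation. Le Cam's two-point bound gives $\max_\theta\E\|\xh-\xs\|_2^2\ge\|v\|_2^2/8\ge1/8$. Choosing $\lambda^2<1/(200B)$ completes the proof. \qed

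\end{document}
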